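\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{\Large\bf THE BIAS OF ENTROPY REGULARISED BERMUDAN OPTIONS AND GAMES: OPTIMAL BOUNDS AND SCALING LIMITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

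\begin{document}
\maketitle

\begin{abstract}
Chee, Frikha and Li proved that entropy regularisation at temperature $\lambda$ changes the price of a Bermudan option or game with $n$ exercise dates by $O(n\lambda\ln(1/\lambda))$. We determine the worst-case bias exactly, for all $n$ and $\lambda$, among options with non-negative reward and given price, and among games with a given bound on the cancellation penalty. For games it is of the smaller order $n\lambda\ln(1/(n\lambda))$ as $n\lambda\to0$. For continuous rewards with integrable supremum and uniform grids, we then identify the limit of the regularised price as $n\to\infty$ and $\lambda\to0$. Options have the critical scale $n\lambda\ln(1/\lambda)$, at which they converge to an American instalment option. Games have the critical scale $n\lambda$, at which a logarithmic barrier appears in the generator. Finally, on a fixed grid and under a logarithmic moment condition on the exercise margins, we expand the bias up to $o(\lambda)$. The bias of a game is then $O(\lambda)$, and extrapolation in the temperature gives an error $o(\lambda)$ for both contracts.
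\end{abstract}

\tableofcontents

\section{Introduction}

A Bermudan option can be exercised at finitely many dates $0=t_0<\dots<t_n=T$. In a game option, introduced by Kifer \cite{K}, the writer may also cancel the contract. If the holder receives $P$ upon exercise and $R\ge P$ upon cancellation, the two prices are
\begin{equation}\label{prices}
V_0=\sup_\tau\EE[P_\tau]\qquad\text{and}\qquad V_0=\sup_\tau\inf_\sigma\EE\big[P_\tau\I_{\{\tau\le\sigma\}}+R_\sigma\I_{\{\sigma<\tau\}}\big],
\end{equation}
where the stopping times take values among these dates. The optimal decisions depend discontinuously on the data, which hinders gradient-based learning. One remedy is to randomise the decisions and to reward their entropy with a weight $\lambda>0$, the temperature; see Dong \cite{D24} and Dianetti \emph{et al.} \cite{DFX}.

Chee, Frikha and Li \cite{CFL} carried this out for \eqref{prices} in a general filtration, by regularising the reflection terms of the associated backward stochastic differential equations (BSDEs). For the resulting value $V^\lambda$, their Theorems 3.1 and 4.1 give
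\begin{equation}\label{old}
|V_0-V_0^\lambda|\le K\,n\,\big(\lambda+\lambda\ln(1/\lambda)\big),\qquad 0<\lambda<1,
\end{equation}
where $K$ involves a logarithmic moment of the running maximum of a Bermudan price.

Upper bounds of order $\lambda\ln(1/\lambda)$ have since been proved for two different continuous-time schemes for American options, under semimartingale assumptions in a Brownian filtration \cite{CFLa,CFLb}. Dong \cite{D26} obtains the same order for optimal switching, and reports that it is believed to be sharp. Sharp rates are known in other settings: see M\"uller and Cayci \cite{MC} for discounted Markov decision processes and Nguyen \emph{et al.} \cite{Ng} for static games. For the Bermudan scheme, \eqref{old} is to our knowledge the best available estimate. It does not say whether the logarithm or the factor $n$ is needed, or what is computed when its right-hand side is not small.

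The present paper answers these questions. Our first results are optimal versions of \eqref{old}. Let $\Phi_\lambda(x)=\lambda\ln\int_0^1e^{ux/\lambda}du$, and write $f^{\circ n}$ for the $n$-th iterate of $f$. For every option with non-negative integrable reward,
\[
0\le V_0-V_0^\lambda\le V_0-\Phi_\lambda^{\circ n}(V_0)\le n\lambda\ln(1+V_0/\lambda),
\]
and the middle bound is attained for every $n$, $\lambda$ and $V_0$ (Theorem \ref{t:opt}). For every game with integrable rewards and $R-P\le d$, the largest possible bias is again an explicit iterate. It is equivalent to $n\lambda\ln(d/(n\lambda))$ as $n\lambda/d\to0$. A corresponding upper bound holds for unbounded penalties (Theorem \ref{t:game}).

We next consider many exercise dates. In every model, the regularised option is within $n\lambda(1+\ln(1+V_0/(n\lambda)))$ of an \emph{instalment option}, whose holder pays $\lambda\ln n$ at each date to keep it alive (Theorem \ref{t:inst}). For continuous rewards with integrable supremum on uniform grids, this yields the limit of $V_0^\lambda$ in all regimes $n\to\infty$, $\lambda\to0$ (Theorem \ref{t:limit}). Unless immediate exercise is optimal, $V_0^\lambda$ tends to the American price \emph{if and only if} $n\lambda\ln(1/\lambda)\to0$. Refunding the instalments weakens this requirement to $n\lambda\to0$ (Corollary \ref{c:refund}). For games with such rewards, $n\lambda\to0$ suffices without any correction. When $n\lambda/T\to\gamma\in(0,\infty)$, the limit is a Dynkin game with the singular running reward $\gamma\ln\frac{R-Y}{Y-P}$, which we define by truncation (Theorem \ref{t:glimit}).

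Lastly, we fix the grid and assume that the distances from the continuation value to the rewards have integrable logarithms. We then expand the bias up to $o(\lambda)$ (Theorems \ref{t:exp} and \ref{t:gexp}). For games the logarithms created by the two players cancel, and the rate in \eqref{old} improves to $O(\lambda)$.

The regularised equations, and the basic properties of $\Phi_\lambda$, are due to \cite{CFL}. Truncation of a logarithmic generator is used for one barrier in \cite{CFLb}. The rounding of stopping times in Lemma \ref{l:round} follows \cite{K}. Polynomial margin conditions for Bermudan options appear in Belomestny \cite{Be}, and Richardson extrapolation in a smoothing parameter is studied by Bach \cite{Ba}. For instalment options we refer to Ciurlia and Roko \cite{CR}.

\medskip\noindent\textbf{Organization of the paper.}
Section 2 fixes the notation. Section 3 treats options, and includes an improved estimate for the dual upper bound of \cite{CFL}. Section 4 treats games. Section 5 applies extrapolation to published numerical values. The longer proofs are in the Appendix.

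\section{Tools and Notations}

The filtration $(\cF_t)$ satisfies the usual conditions and $\cF_0$ is trivial. Our $n\ge1$ is the $N+1$ of \cite{CFL}. We write $P_i=P_{t_i}$ and $\EE_i=\EE[\,\cdot\,|\cF_{t_i}]$, and $\cT_i$ is the set of stopping times of $(\cF_{t_j})_j$ with values in $\{i,\dots,n\}$. All rewards are adapted and integrable. For options we assume $P\ge0$. For games we assume $P\le R$ and $R_n=P_n$, with no sign condition. We use $[x]_p^r=(x\vee p)\wedge r$ and $\ln^\pm x=(\ln x)^\pm$. Set $h_\lambda(x)=x^+-\Phi_\lambda(x)$ and, for $p\le r$,
\[
L(p,x)=x+\Phi_\lambda(p-x),\qquad G(p,r,x)=x+\Phi_\lambda(p-x)-\Phi_\lambda(x-r).
\]
The regularised BSDE of \cite{CFL} for the game reads
\[
V^\lambda_t=P_T-(M^\lambda_T-M^\lambda_t)+\sum_{t\le t_i<T}\big\{\Phi_\lambda(P_{t_i}-V^\lambda_{t_i+})-\Phi_\lambda(V^\lambda_{t_i+}-R_{t_i})\big\},
\]
with $M^\lambda$ a martingale. For the option, the term containing $R$ is absent. With $C_i=\EE_iV_{i+1}$, $C_i^\lambda=\EE_iV^\lambda_{i+1}$ and $V_n=V_n^\lambda=P_n$, the exact and regularised values therefore satisfy
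\begin{align}
V_i&=P_i\vee C_i, & V_i^\lambda&=L(P_i,C_i^\lambda) &&\text{(option)},\label{recO}\\
V_i&=[C_i]_{P_i}^{R_i}, & V_i^\lambda&=G(P_i,R_i,C_i^\lambda) &&\text{(game)}.\label{recG}
\end{align}
For $t\in(t_{i-1},t_i]$ we have $V_t-V_t^\lambda=\EE[V_i-V_i^\lambda|\cF_t]$, so it is enough to work at the exercise dates. The next two lemmas are proved in Appendix \ref{a:tech}.

\begin{lem}\label{l:basic}
\begin{enumerate}
\item[(i)] $\Phi_\lambda$ is convex, $\Phi_\lambda(0)=0$, $0<\Phi_\lambda'<1$, and $\Phi_\lambda(x)$ is non-increasing in $\lambda$.
\item[(ii)] $h_\lambda$ is even, non-negative and increasing on $[0,\infty)$. For $x>0$,
\begin{equation}\label{hb}
\lambda\ln(x/\lambda)\le h_\lambda(x)\le\lambda\ln(1+x/\lambda),\qquad h_\lambda'(x)\le\lambda/x.
\end{equation}
\item[(iii)] $L(p,x)=p+\Phi_\lambda(x-p)=p\vee x-h_\lambda(x-p)$. It is non-decreasing in both arguments and lies between $p\wedge x$ and $p\vee x$.
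\item[(iv)] $G(p,r,x)=p+\Phi_\lambda(x-p)-\Phi_\lambda(x-r)=[x]_p^r+h_\lambda(r-x)-h_\lambda(x-p)$. It lies in $[p,r]$, is non-decreasing in each argument and is $1$-Lipschitz in $x$. Moreover,
\[
G(p+c,r+c,x+c)=G(p,r,x)+c,\qquad G(-r,-p,-x)=-G(p,r,x).
\]
\end{enumerate}
\end{lem}

We say that an integrable random variable $\xi$ satisfies $(\mathbf M_0)$ if $\EE\ln^-|\xi|<\infty$. For $\alpha\in(0,1]$, it satisfies $(\mathbf M_\alpha)$ if $\PP(|\xi|\le x)\le Kx^\alpha$ for some $K$ and all $x>0$; this implies $(\mathbf M_0)$. As $\lambda\downarrow0$, the symbol $\mathcal R_\alpha(\lambda)$ stands for
\[
o(\lambda)\ \text{ if }\alpha=0,\qquad O\big((\lambda\ln(1/\lambda))^{1+\alpha}\big)\ \text{ if }\alpha\in(0,1].
\]
For $x\ne0$ we define $\varrho_\lambda(x,y)$ by
\begin{equation}\label{rho}
\Phi_\lambda(x+y)=x^++y\I_{\{x>0\}}-\lambda\ln(|x|/\lambda)+\varrho_\lambda(x,y).
\end{equation}

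\begin{lem}\label{l:rem}
Let $\xi$ satisfy $(\mathbf M_\alpha)$ with $\alpha\in[0,1]$. Let $y_\lambda$ be random variables with $|y_\lambda|\le K\lambda\ln(1/\lambda)+\lambda^2Z$ for small $\lambda$, where $K\ge1$ is a constant and $Z\ge0$ is integrable. Then $\EE|\varrho_\lambda(\xi,y_\lambda)|=\mathcal R_\alpha(\lambda)$.
\end{lem}

\section{Bermudan Option}

In this section $V$ and $V^\lambda$ are given by \eqref{recO}. By Lemma \ref{l:basic} and backward induction, $0\le V^\lambda\le V$ and $V^\lambda$ is non-increasing in $\lambda$. We denote by $\tau^*=\min\{j:V_j=P_j\}$ the first optimal stopping time. When a date $i<n$ is given, $m=n-i$ is the number of remaining decisions.

\subsection{The Optimal Error Bound}

\begin{theorem}\label{t:opt}
For all $\lambda>0$ and $i<n$,
\[
0\le V_i-V_i^\lambda\le V_i-\Phi_\lambda^{\circ m}(V_i)\le m\lambda\ln(1+V_i/\lambda).
\]
The second inequality is an equality when $P_j=0$ for $j<n$ and $P_n$ is a constant.
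\end{theorem}

\begin{proof}
We show by backward induction that $V_i^\lambda\ge\Phi_\lambda^{\circ(n-i)}(V_i)$, which is trivial for $i=n$. The iterates of $\Phi_\lambda$ are convex and increasing. The induction hypothesis and Jensen's inequality therefore give $C_i^\lambda\ge\Phi_\lambda^{\circ(m-1)}(C_i)\ge0$. On $\{C_i\ge P_i\}$,
\[
V_i^\lambda\ge L(0,C_i^\lambda)=\Phi_\lambda(C_i^\lambda)\ge\Phi_\lambda^{\circ m}(C_i)=\Phi_\lambda^{\circ m}(V_i).
\]
On $\{C_i<P_i\}$ we have $V_i^\lambda\ge L(P_i,0)=\Phi_\lambda(V_i)\ge\Phi_\lambda^{\circ m}(V_i)$, because $0\le\Phi_\lambda(v)\le v$ for $v\ge0$. This completes the induction.

For $v\ge0$ we have $v-\Phi_\lambda^{\circ m}(v)=\sum_{k<m}h_\lambda(\Phi_\lambda^{\circ k}(v))\le mh_\lambda(v)$, and \eqref{hb} gives the last inequality. In the stated example $V_j^\lambda=\Phi_\lambda(V^\lambda_{j+1})$ for all $j<n$.
\end{proof}

Thus no bound that depends only on $m$, $\lambda$ and the current price can be smaller.

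\subsection{Comparison with an Instalment Option}

Set $M_j^\lambda=\sum_{k<j}(V^\lambda_{k+1}-C_k^\lambda)$, $H_n=0$, and $H_k=h_\lambda(C_k^\lambda-P_k)$ for $k<n$.

\begin{lem}\label{l:path}
For $i\le j\le n$,
\[
P_j-(M_j^\lambda-M_i^\lambda)\le V_i^\lambda+\sum_{k=i}^jH_k,\qquad 0\le H_k\le\lambda\ln(1+V_k/\lambda).
\]
\end{lem}

\begin{proof}
Lemma \ref{l:basic}(iii) gives $P_j\le V_j^\lambda+H_j$ and $C_k^\lambda-V_k^\lambda\le H_k$. The first claim then follows from the identity $V_j^\lambda-(M_j^\lambda-M_i^\lambda)=V_i^\lambda+\sum_{k=i}^{j-1}(C_k^\lambda-V_k^\lambda)$. The second follows from \eqref{hb}, since $P_k$ and $C_k^\lambda$ both lie in $[0,V_k]$.
\end{proof}

The instalment option with fee $c\ge0$ per date has value
\[
W_i(c)=\esssup_{\tau\in\cT_i}\EE_i[P_\tau-c(\tau-i)],\qquad\text{so that}\qquad W_i(c)=P_i\vee\big(\EE_iW_{i+1}(c)-c\big).
\]

\begin{theorem}\label{t:inst}
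Let $\delta\ge\lambda>0$ and $c=\lambda\ln(\delta/\lambda)$. For all $i<n$,
\begin{equation}\label{inst}
-c-m\lambda\ln(1+V_i/\delta)\le V_i^\lambda-W_i(c)\le\delta.
\end{equation}
In particular, $|V_i^\lambda-W_i(\lambda\ln m)|\le m\lambda\big(1+\ln(1+V_i/(m\lambda))\big)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Upper estimate.} If $C_i^\lambda\le P_i+\delta$, then $V_i^\lambda\le P_i+\delta$. Otherwise $V_i^\lambda\le C_i^\lambda-h_\lambda(\delta)\le C_i^\lambda-c$. Hence
\[
V_i^\lambda-\delta\le P_i\vee\big(\EE_i[V_{i+1}^\lambda-\delta]-c\big),
\]
and backward induction gives $V_i^\lambda-\delta\le W_i(c)$.

\step{Step 2: Lower estimate.} Since $\delta\ge\lambda$, we have $H_k\le c+\lambda\ln(1+V_k/\delta)$. As $V$ is a supermartingale, Jensen's inequality gives $\EE_i\ln(1+V_k/\delta)\le\ln(1+V_i/\delta)$ for $k\ge i$. We apply Lemma \ref{l:path} at $j=\tau\in\cT_i$ and take conditional expectations:
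\[
\EE_i[P_\tau]\le V_i^\lambda+c\,\EE_i[\tau-i+1]+m\lambda\ln(1+V_i/\delta).
\]
Optimising over $\tau$ proves \eqref{inst}. For the last claim take $\delta=m\lambda$ and use $\ln m\le m$.
\end{proof}

The fee is deterministic, so it can be refunded in advance. This brings the option to the same order as the one obtained for games in Theorem \ref{t:game}.

\begin{cor}\label{c:refund}
Let $\widetilde V^\lambda$ be the regularised value of the reward $\widetilde P_j=P_j+j\lambda\ln n$. Then
\[
|\widetilde V_0^\lambda-V_0|\le n\lambda\big(1+\ln(3+V_0/(n\lambda))\big).
\]
\end{cor}

\begin{proof}
Take $\delta=n\lambda$ and $c=\lambda\ln n\le\delta$. The instalment value of $\widetilde P$ at date $k$ is $V_k+ck$, so Step 1 above gives $\widetilde V_k^\lambda\le V_k+ck+\delta$. Also $\widetilde V_k^\lambda\ge ck$, by Lemma \ref{l:basic}(iii). Hence $|\EE_k\widetilde V^\lambda_{k+1}-\widetilde P_k|\le V_k+2\delta$, and the term $H_k$ associated with $\widetilde P$ is at most $c+\lambda\ln(3+V_k/\delta)$. Repeating Step 2 with $\tau=\tau^*$ gives $\widetilde V_0^\lambda\ge V_0-c-n\lambda\ln(3+V_0/\delta)$.
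\end{proof}

\subsection{Many Exercise Dates}

\begin{hyp}\label{h:cont}
The reward $(P_t)_{t\le T}$ is non-negative and continuous, $\EE\sup_tP_t<\infty$, and $t_i=iT/n$.
\end{hyp}

For $\theta\in\mathbb R$ let
\[
A(\theta)=\sup_\tau\EE[P_\tau-\theta\tau/T],
\]
where $\tau$ ranges over all stopping times in $[0,T]$, and set $A(\infty)=P_0$. The function $A$ is convex, non-increasing and $1$-Lipschitz on $\mathbb R$, and $A(0)$ is the American price. Below, $V_0$ and $V_0^{\lambda_n}$ refer to the grid with $n$ steps.

\begin{theorem}\label{t:limit}
Under Assumption \ref{h:cont}, let $\lambda_n\to0$ and $\theta_n=n\lambda_n\ln(1/\lambda_n)$.
\begin{enumerate}
\item[(i)] If $\theta_n\to\theta\in[0,\infty]$, then $V_0^{\lambda_n}\to A(\theta)$.
\item[(ii)] If $A(0)>P_0$, then $V_0^{\lambda_n}\to A(0)$ if and only if $\theta_n\to0$.
\item[(iii)] If $\theta_n\to0$ and the American option has an almost surely unique optimal stopping time $\tau^A$, then
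\[
\frac{V_0-V_0^{\lambda_n}}{n\lambda_n\ln(1/\lambda_n)}\longrightarrow\frac{\EE[\tau^A]}{T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The case $\theta<\infty$.} Let $\omega_n$ be the modulus of continuity of $P$ at scale $T/n$, so that $\EE\omega_n\to0$. Rounding stopping times up to the grid gives
\[
0\le A(\theta')-W_0(\theta'/n)\le\EE\omega_n+\theta'/n,\qquad\theta'\ge0.
\]
Now $n\lambda_n=\theta_n/\ln(1/\lambda_n)\to0$, and thus $n\lambda_n\ln n=\theta_n+n\lambda_n\ln(n\lambda_n)\to\theta$. Hence $W_0(\lambda_n\ln n)\to A(\theta)$. Since $V_0\le A(0)$, Theorem \ref{t:inst} shows that $V_0^{\lambda_n}$ has the same limit.

\step{Step 2: The case $\theta=\infty$.} Fix $\theta'>0$ and put $\lambda_n'=\theta'/(n\ln n)$. Then $n\lambda_n'\ln(1/\lambda_n')\to\theta'$, so $\lambda_n\ge\lambda_n'$ for large $n$. Monotonicity in $\lambda$ and Step 1 give $\limsup V_0^{\lambda_n}\le A(\theta')$. For $s\in(0,T)$,
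\[
P_0\le A(\theta')\le\EE\sup_{u\le s}P_u+\EE\big(\sup_uP_u-\theta's/T\big)^+,
\]
which shows that $A(\theta')\to P_0$ as $\theta'\to\infty$. On the other hand, $V_0^{\lambda_n}\ge L(P_0,0)=\Phi_{\lambda_n}(P_0)\to P_0$. This proves (i).

\step{Step 3.} If $A(0)>P_0=A(\infty)$, convexity forces $A(\theta)<A(0)$ for all $\theta>0$. Steps 1 and 2 apply along subsequences, so (ii) follows. Part (iii) is proved in Appendix \ref{a:opt}.
\end{proof}

\subsection{Expansion on a Fixed Grid}

\begin{theorem}\label{t:exp}
Fix the grid and $\alpha\in[0,1]$. If $C_j-P_j$ satisfies $(\mathbf M_\alpha)$ for every $j<n$, then
\[
V_0-V_0^\lambda=\lambda\,\EE\Big[\sum_{j=0}^{\tau^*\wedge(n-1)}\ln\frac{|C_j-P_j|}{\lambda}\Big]+\mathcal R_\alpha(\lambda).
\]
Consequently, for every fixed $q>1$,
\begin{equation}\label{rich}
\frac{q^2V_0^\lambda-2qV_0^{q\lambda}+V_0^{q^2\lambda}}{(q-1)^2}=V_0+\mathcal R_\alpha(\lambda).
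\end{equation}
\end{theorem}

\begin{proof}
Put $\xi_j=C_j-P_j$, $e_j=V_j^\lambda-V_j$ and $y_j=\EE_je_{j+1}$. For $\lambda\le1$ and $v\ge0$,
\begin{equation}\label{logb}
\ln(1+v/\lambda)=2\ln(1/\lambda)+\ln(\lambda^2+\lambda v)\le2\ln(1/\lambda)+\lambda v.
\end{equation}
Theorem \ref{t:opt} therefore gives $|y_j|\le2n\lambda\ln(1/\lambda)+n\lambda^2V_j$, and Lemma \ref{l:rem} applies to $(\xi_j,y_j)$. Since $e_j=\Phi_\lambda(\xi_j+y_j)-\xi_j^+$, identity \eqref{rho} reads
\[
e_j=\I_{\{\xi_j>0\}}\EE_je_{j+1}-\lambda\ln(|\xi_j|/\lambda)+\varrho_\lambda(\xi_j,y_j).
\]
We iterate this identity, using $e_n=0$ and $\{\tau^*\ge j\}=\{\xi_0>0,\dots,\xi_{j-1}>0\}$, and obtain the expansion. The combination in \eqref{rich} preserves constants and annihilates both $\lambda$ and $\lambda\ln\lambda$.
\end{proof}

\begin{rem}
The hypothesis cannot simply be dropped. If $P_{n-1}=0$ and $P_j=1$ for all other $j$, then $V_0-V_0^\lambda=h_\lambda^{\circ n}(1)$. By \eqref{hb}, this is equivalent to $\lambda$ times the $n$-fold iterated logarithm of $1/\lambda$.
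\end{rem}

\subsection{The Dual Upper Bound}

Following Rogers \cite{R}, the authors of \cite{CFL} consider $U_i^\lambda=\EE_i[\max_{j\ge i}(P_j-M_j^\lambda)]+M_i^\lambda$. Their Theorem 3.4 bounds $U^\lambda-V$ by a quantity of order $n^2\lambda\ln(1/\lambda)$. One factor $n$ can be removed.

\begin{cor}
For all $\lambda>0$ and $i<n$, we have $V_i^\lambda\le V_i\le U_i^\lambda\le V_i^\lambda+m\lambda\ln(1+V_i/\lambda)$.
\end{cor}

\begin{proof}
Optional sampling gives $V_i\le U_i^\lambda$. Lemma \ref{l:path} gives $U_i^\lambda\le V_i^\lambda+\sum_{k=i}^{n-1}\EE_iH_k$, and $\EE_iH_k\le\lambda\ln(1+V_i/\lambda)$ by Jensen's inequality.
\end{proof}

\section{Bermudan Game Option}

From now on $V$ and $V^\lambda$ are given by \eqref{recG}, and $D_j=R_j-P_j$ is the cancellation penalty. By Lemma \ref{l:basic}(iv), replacing $(P,R)$ by $(-R,-P)$ changes the signs of $V$ and $V^\lambda$. We refer to this as \emph{symmetry}.

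\subsection{The Optimal Error Bound}

\begin{theorem}\label{t:game}
Let $\lambda>0$, $i<n$ and $m=n-i$.
\begin{enumerate}
\item[(i)] For every $\delta>0$, and in particular for $\delta=m\lambda$,
\[
|V_i^\lambda-V_i|\le\delta+\lambda\sum_{j=i}^{n-1}\EE_i\ln^+(D_j/\delta).
\]
\item[(ii)] Suppose that $D_j\le d$ for all $j$, where $d>0$ is a constant, and let $g(a)=\Phi_\lambda(a)-\Phi_\lambda(a-d)$. Then
\[
|V_i^\lambda-V_i|\le g^{\circ m}(0),
\]
with equality when $P\equiv0$ and $R_j=d$ for $j<n$.
\item[(iii)] As $m\lambda/d\to0$, we have $g^{\circ m}(0)\sim m\lambda\ln(d/(m\lambda))$, uniformly in $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, in (i) and (ii) it suffices to bound $V_i^\lambda-V_i$ from above.

\step{Step 1: A one-step estimate.} We claim that
\begin{equation}\label{one}
G(p,r,x)\le x+\lambda\ln^+\big((r-p)/\delta\big)\qquad\text{whenever }x\ge p+\delta.
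\end{equation}
For $x\ge r$ this is clear, as $G\le r$. For $p+\delta\le x<r$,
\[
G(p,r,x)-x=h_\lambda(r-x)-h_\lambda(x-p)\le h_\lambda(r-p)-h_\lambda(\delta),
\]
and we integrate the bound on $h_\lambda'$ in \eqref{hb}.

\step{Step 2: Proof of (i).} Denote the claimed bound by $b_i$, with $b_n=\delta$, and suppose that $V^\lambda_{i+1}\le V_{i+1}+b_{i+1}$. Then $x=(C_i\vee P_i)+\EE_ib_{i+1}$ dominates both $C_i^\lambda$ and $P_i+\delta$. Monotonicity of $G$ and \eqref{one} give
\[
V_i^\lambda\le R_i\wedge\big((C_i\vee P_i)+b_i\big)\le V_i+b_i.
\]

\step{Step 3: Proof of (ii).} Note that $g(a)=G(0,d,a)$. The numbers $a_k=g^{\circ k}(0)$ are thus non-negative and non-decreasing in $k$. Suppose that $V_{i+1}^\lambda\le V_{i+1}+a_{m-1}$. On $\{C_i\ge R_i\}$ we have $V_i^\lambda\le R_i=V_i$. On the complement, $V_i=P_i\vee C_i$ and $R_i\le V_i+d$, so that
\[
V_i^\lambda\le G(V_i,V_i+d,V_i+a_{m-1})=V_i+a_m.
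\]
In the stated example $V\equiv0$ and $V_i^\lambda=a_m$.

\step{Step 4: Proof of (iii).} Let $s=m\lambda/d<1$. Part (i), applied to the example with $\delta=m\lambda$, gives $a_m\le\bar a:=m\lambda(1+\ln(1/s))$. Note that $\lambda\le\bar a<d$. For $k<m$, \eqref{hb} yields
\[
a_{k+1}-a_k=h_\lambda(d-a_k)-h_\lambda(a_k)\ge\lambda\ln\frac{d-\bar a}{\lambda+\bar a}\ge\lambda\ln\frac{d-\bar a}{2\bar a}.
\]
Since $\bar a/d=s(1+\ln(1/s))$, summation gives $a_m\ge m\lambda\big(\ln(1/s)-\ln\ln(1/s)-O(1)\big)$ as $s\to0$.
\end{proof}

\subsection{Many Exercise Dates}

\begin{hyp}\label{h:gcont}
The processes $P\le R$ are continuous on $[0,T]$, $\EE\sup_t(|P_t|+|R_t|)<\infty$, and $t_i=iT/n$. The terminal payoff is $P_T$; that is, on each grid $R_n$ is reset to $P_T$.
\end{hyp}

For a progressive process $f$ with $\EE\int_0^T|f_s|ds<\infty$, let
\[
\cV_t(f)=\esssup_\tau\essinf_\sigma\EE\Big[\int_t^{\tau\wedge\sigma}f_s\,ds+P_\tau\I_{\{\tau\le\sigma\}}+R_\sigma\I_{\{\sigma<\tau\}}\,\Big|\,\cF_t\Big],
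\]
where $\tau$ and $\sigma$ range over all stopping times in $[t,T]$. For $\eps>0$ and $\gamma\in[0,\infty)$, consider the equation
\begin{equation}\label{Y}
Y^\eps=\cV\big(\gamma F^\eps(Y^\eps)\big),\qquad F_t^\eps(y)=\ln\frac{(R_t-y)\vee\eps}{(y-P_t)\vee\eps}.
\end{equation}
This is the Dynkin game form of the doubly reflected BSDE with generator $\gamma F^\eps$; see \cite{CK}. We show in Appendix \ref{a:game} that it has a unique c\`adl\`ag adapted solution between $P$ and $R$.

\begin{theorem}\label{t:glimit}
Under Assumption \ref{h:gcont}, let $\lambda_n\to0$ and $n\lambda_n/T\to\gamma\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\gamma<\infty$, then $B(\gamma)=\lim_{\eps\downarrow0}Y_0^\eps$ exists, $|B(\gamma)-Y_0^\eps|\le2\eps$, and $V_0^{\lambda_n}\to B(\gamma)$. In particular, for $\gamma=0$ the limit is the price $\cV_0(0)$ of the continuous-time game.
\item[(ii)] If $\gamma=\infty$, then $V_0^{\lambda_n}\to(P_0+R_0)/2$.
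\item[(iii)] If $P\equiv0$ and $R\equiv d>0$, then $B(\gamma)>B(0)$ for all $\gamma\in(0,\infty)$. Hence the condition $n\lambda_n\to0$ for convergence to $\cV_0(0)$ cannot be weakened in general.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{a:game}. We identify $B(\gamma)$ through the truncated equations \eqref{Y} only, and make no claim about the well-posedness of the equation with $\eps=0$.

\subsection{Expansion on a Fixed Grid}

Let $\kappa$ be the first $j<n$ such that $C_j\notin(P_j,R_j)$, and $\kappa=n$ if there is none. This is the date at which the game ends under optimal play.

\begin{theorem}\label{t:gexp}
Fix the grid and $\alpha\in[0,1]$. If $C_j-P_j$ and $C_j-R_j$ satisfy $(\mathbf M_\alpha)$ for every $j<n$, then
\[
V_0^\lambda-V_0=\lambda\,\EE\Big[\sum_{j=0}^{\kappa\wedge(n-1)}\ln\frac{|R_j-C_j|}{|C_j-P_j|}\Big]+\mathcal R_\alpha(\lambda).
\]
In particular $V_0^\lambda-V_0=O(\lambda)$, and $2V_0^\lambda-V_0^{2\lambda}=V_0+\mathcal R_\alpha(\lambda)$.
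\end{theorem}

\begin{proof}
Put $e_j=V_j^\lambda-V_j$ and $y_j=\EE_je_{j+1}$. For $\lambda\le1/e$, Theorem \ref{t:game}(i) with $\delta=\lambda$ and \eqref{logb} give
\[
|y_j|\le3n\lambda\ln(1/\lambda)+\lambda^2\sum_{k<n}\EE_jD_k.
\]
We have $V_j^\lambda=P_j+\Phi_\lambda(C_j-P_j+y_j)-\Phi_\lambda(C_j-R_j+y_j)$. When \eqref{rho} is applied to both terms, the two multiples of $\lambda\ln\lambda$ cancel, leaving
\[
e_j=\I_{\{P_j<C_j<R_j\}}\EE_je_{j+1}+\lambda\ln\frac{|R_j-C_j|}{|C_j-P_j|}+\varrho_\lambda(C_j-P_j,y_j)-\varrho_\lambda(C_j-R_j,y_j).
\]
We iterate this identity and apply Lemma \ref{l:rem}.
\end{proof}

Without the hypothesis the logarithm may survive, as Theorem \ref{t:game}(ii)--(iii) shows.

\begin{ex}
Let $X$ be a Black--Scholes price with positive volatility and interest rate $\beta>0$. Take $P_j=e^{-\beta t_j}(1-X_{t_j})^+$ and, for the game, $R_j=P_j+de^{-\beta t_j}$ for $j<n$, with $d>0$. Suppose that $C_0\ne P_0$ and, for the game, $C_0\ne R_0$. Then Theorems \ref{t:exp} and \ref{t:gexp} apply with some $\alpha>0$.

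Indeed, $C_j=c_j(X_{t_j})$, where $c_j$ is real analytic, being a Gaussian convolution of a bounded function in the variable $\ln x$. We have $c_j\le e^{-\beta t_{j+1}}$ and $c_j(x)\to0$ as $x\to\infty$. As functions of $x$, both margins thus stay away from zero near $x=0$, and $C_j-R_j$ does so near infinity. By analyticity on each side of $x=1$, they have finitely many zeros, each of finite order. Finally, $C_j\ge\EE_jP_{j+1}$ gives $c_j(x)\ge\exp(-K(1+\ln^2x))$ for $x\ge1$. Since $\ln X_{t_j}$ is Gaussian for $j\ge1$, $(\mathbf M_\alpha)$ holds for small $\alpha>0$.
\end{ex}

\section{Numerical illustration}

We ran no new simulations. The table applies \eqref{rich}, with $q=10$ and $\lambda=0.001$, to the policy improvement values reported in \cite[Section 5.2]{CFL}. The reference prices are those quoted there.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Contract & $\lambda=0.1$ & $\lambda=0.01$ & $\lambda=0.001$ & Extrapolated & Reference\\
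\midrule
Put & 1.649 & 2.180 & 2.303 & 2.325 & 2.311\\
Max-call, two assets, $x_0=90$ & 5.705 & 7.679 & 8.031 & 8.089 & 8.074\\
Max-call, two assets, $x_0=100$ & 11.582 & 13.502 & 13.848 & 13.905 & 13.899\\
Max-call, two assets, $x_0=110$ & 19.301 & 20.978 & 21.302 & 21.357 & 21.349\\
\bottomrule
\end{tabular}
\end{center}

The discrepancy decreases for the two-asset max-call, but not for the put. With $10$ or $50$ assets the values reported at $\lambda=0.001$ already exceed the reference prices, and extrapolation does not help. The table is only indicative: its inputs carry training error, and we have not verified $(\mathbf M_\alpha)$ for the max-call.

\section{Appendix}

\subsection{Proofs for Bermudan options}\label{a:opt}

\begin{lem}\label{l:low}
Let $\delta>0$ satisfy $nh_\lambda(\delta)\le\delta$, and set $\nu_i=\min\{j\ge i:V_j-P_j\le2\delta\}$. Then
\[
V_i-V_i^\lambda\ge h_\lambda(\delta)\,\EE_i[\nu_i-i].
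\]
\end{lem}

\begin{proof}
We use backward induction. The claim is trivial on $\{\nu_i=i\}$. On the complement, $V_i=C_i>P_i+2\delta$ and $\nu_i=\nu_{i+1}$. The induction hypothesis gives $C_i^\lambda\le C_i-y$, where $y=h_\lambda(\delta)\EE_i[\nu_{i+1}-i-1]\le\delta$. Hence
\[
V_i^\lambda\le L(P_i,C_i-y)=C_i-y-h_\lambda(C_i-y-P_i)\le V_i-y-h_\lambda(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}(iii)]
Put $a=\EE[\tau^A]/T$.

\step{Step 1: $A'(0)=-a$.} A continuous non-negative reward with integrable supremum admits an optimal stopping time \cite[Theorem D.12]{KS}. Applying this after adding the constant $|\theta|$, we obtain a maximiser $\tau_\theta$ of $J_\theta(\tau)=\EE[P_\tau-\theta\tau/T]$. For $\theta<\theta'$,
\[
J_\theta(\tau_\theta\vee\tau_{\theta'})+J_{\theta'}(\tau_\theta\wedge\tau_{\theta'})=A(\theta)+A(\theta')+(\theta'-\theta)\EE(\tau_{\theta'}-\tau_\theta)^+/T,
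\]
which forces $\tau_{\theta'}\le\tau_\theta$. The sequences $\tau_{1/k}$ and $\tau_{-1/k}$ therefore converge monotonically to stopping times. By dominated convergence both limits are optimal for $\theta=0$, so both equal $\tau^A$. The claim follows from the convexity of $A$ and the inequalities $-\theta a\le A(\theta)-A(0)\le-\theta\EE[\tau_\theta]/T$.

\step{Step 2: Nearly optimal times.} Call $\tau$ $\eps$-optimal if $\EE P_\tau\ge A(0)-\eps$. Then $\theta\,\EE[\tau]/T\ge A(0)-A(\theta)-\eps$ for every $\theta$. Taking $\theta=\pm\sqrt\eps$ and using Step 1, we find that
\[
\phi(\eps):=\sup\big\{|\EE[\tau]/T-a|:\tau\text{ is $\eps$-optimal}\big\}\longrightarrow0\qquad\text{as }\eps\downarrow0.
\]

\step{Step 3: Conclusion.} Write $\lambda=\lambda_n$ and recall that $\eps_n=A(0)-V_0\to0$. Apply \eqref{inst} with $\delta=1$, together with $W_0(c)\ge V_0-c\,\EE\tau^*$. Since $t_{\tau^*}$ is $\eps_n$-optimal,
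\[
\frac{V_0-V_0^\lambda}{\theta_n}\le\frac{\EE\tau^*+1}{n}+\frac{\ln(1+A(0))}{\ln(1/\lambda)}\longrightarrow a.
\]
Now fix $\delta>0$. We have $nh_\lambda(\delta)\sim\theta_n\to0$, so Lemma \ref{l:low} applies for large $n$. As $\nu_0\le\tau^*$ and $V$ is a martingale up to $\tau^*$, the time $t_{\nu_0}$ is $(2\delta+\eps_n)$-optimal. Hence $\liminf(V_0-V_0^\lambda)/\theta_n\ge a-\phi(3\delta)$, and we let $\delta\downarrow0$.
\end{proof}

\subsection{Proofs for Bermudan game options}\label{a:game}

Assumption \ref{h:gcont} is in force.

\begin{lem}\label{l:round}
The process $\cV(f)$ has a c\`adl\`ag version between $P$ and $R$. If $Z_n=P_T$ and
\[
Z_i=\Big[\EE_i\Big(Z_{i+1}+\int_{t_i}^{t_{i+1}}f_s\,ds\Big)\Big]_{P_i}^{R_i},
\]
then $\max_i\EE|Z_i-\cV_{t_i}(f)|\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Adding $\int_0^\cdot f_s\,ds$ to $P$ and $R$ reduces the problem to $f=0$. Write $J(\tau,\sigma)=P_\tau\I_{\{\tau\le\sigma\}}+R_\sigma\I_{\{\sigma<\tau\}}$. Let $\omega_n$ be the sum of the moduli of continuity of $P$ and $R$ at scale $T/n$, so that $\EE\omega_n\to0$.

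The discrete game has a saddle point \cite[Theorem 2.1]{K}. That is, there are stopping times $\bar\tau,\bar\sigma$ with values in $\{t_k,\dots,t_n\}$ such that $\EE_kJ(\tau,\bar\sigma)\le Z_k\le\EE_kJ(\bar\tau,\sigma)$ for all stopping times $\tau,\sigma$ with values in this set.

Let $t\in[t_k-T/n,t_k]$, $t\ge0$. For a stopping time $\tau\ge t$, let $\tau'$ be the first of $t_k,\dots,t_n$ that is at least $\tau$. Checking the possible orders of the stopping times, and using $P\le R$, we get
\[
J(\tau,\bar\sigma)\le J(\tau',\bar\sigma)+\omega_n,\qquad J(\bar\tau,\sigma)\ge J(\bar\tau,\sigma')-\omega_n.
\]
Therefore $|\cV_t(0)-\EE[Z_k|\cF_t]|\le\EE[\omega_n|\cF_t]$. Taking $t=t_k$ proves the convergence.

The same estimate and Doob's maximal inequality show that the c\`adl\`ag processes equal to $\EE[Z_k|\cF_t]$ on $[t_{k-1},t_k)$, and to $P_T$ at $T$, form a Cauchy sequence for uniform convergence in probability. Their limit is the required version. The choices $\tau=t$ and $\sigma=t$ show that it lies between $P$ and $R$.
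\end{proof}

The function $F^\eps$ is non-increasing and $(2/\eps)$-Lipschitz in $y$, is $(1/\eps)$-Lipschitz in each barrier, and vanishes at $y=(P_t+R_t)/2$. Moreover, $\EE|\cV_t(f)-\cV_t(f')|\le\EE\int_t^T|f_s-f_s'|ds$. Hence $Y\mapsto\cV(\gamma F^\eps(Y))$ is a contraction on progressive processes for the norm $\EE\int_0^Te^{bt}|Y_t|dt$ when $b>2\gamma/\eps$. Together with Lemma \ref{l:round}, this shows that \eqref{Y} is well posed.

\begin{proof}[Proof of Theorem \ref{t:glimit}]
Write $\lambda=\lambda_n$. In Steps 1--3 we assume $\gamma<\infty$, fix $\eps>0$, and take $n$ so large that $\lambda\le\eps/2$. We introduce the scheme
\[
\widehat V_n=P_T,\qquad\widehat V_i=\widehat G_i(\EE_i\widehat V_{i+1}),\qquad\widehat G_i(x)=\big[x+\lambda F_{t_i}^\eps(x)\big]_{P_i}^{R_i}.
\]

\step{Step 1: $\widehat V_0\to Y_0^\eps$.} Put $Y=Y^\eps$. Let $Z$ be as in Lemma \ref{l:round} with $f=\gamma F^\eps(Y)$, and set $\bar Z_i=\EE_iZ_{i+1}$. The map $x\mapsto x+\lambda F_t^\eps(x)$ is $1$-Lipschitz, so
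\[
\EE|\widehat V_i-Z_i|\le\EE|\widehat V_{i+1}-Z_{i+1}|+\int_{t_i}^{t_{i+1}}\EE\Big|\frac{n\lambda}{T}F^\eps_{t_i}(\bar Z_i)-\gamma F_s^\eps(Y_s)\Big|\,ds.
\]
For $s\in[t_i,t_{i+1}]$,
\[
\EE|\bar Z_i-Y_s|\le\EE|Z_{i+1}-Y_{t_{i+1}}|+\EE|Y_{t_{i+1}}-Y_{t_i}|+\EE|Y_{t_i}-Y_s|.
\]
The first term tends to zero uniformly in $i$. The other two tend to zero after integration over $s\in[0,T]$, by dominated convergence, because each path of $Y$ has at most countably many discontinuities. Using the Lipschitz properties of $F^\eps$ and the continuity of the barriers, and summing over $i$, we obtain $\widehat V_0-Z_0\to0$. Finally, $Z_0\to Y_0$ by Lemma \ref{l:round}.

\step{Step 2: A one-step comparison.} With $p=P_i$ and $r=R_i$, we claim that for all $x$,
\begin{equation}\label{shift}
G(p,r,x+2\eps)\le\widehat G_i(x)+2\eps+(r-p)e^{-\eps/\lambda}.
\end{equation}
Since $G\le r$, it is enough to prove this with $\widehat G_i(x)$ replaced by $p\vee(x+\lambda F_{t_i}^\eps(x))$.

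Suppose first that $x\ge p-\eps$. Put $z=x+2\eps$, $u=(x-p)\vee\eps$ and $w=(r-x)\vee\eps$. Then $p-z\le-u$ and $z-r\ge-(w-\eps)$. Since $\Phi_\lambda$ is increasing and equals $-h_\lambda$ on $(-\infty,0]$, \eqref{hb} and $\lambda\le\eps$ give
\[
G(p,r,z)\le z-h_\lambda(u)+h_\lambda(w-\eps)\le z+\lambda\ln(w/u)=x+\lambda F^\eps_{t_i}(x)+2\eps.
\]
If instead $x<p-\eps$, monotonicity and \eqref{one} give
\[
G(p,r,x+2\eps)\le p+\eps+\lambda\ln^+\frac{r-p}{\eps}\le p+2\eps+\lambda\ln^+\frac{(r-p)e^{-\eps/\lambda}}{\eps}\le p+2\eps+(r-p)e^{-\eps/\lambda}.
\]

\step{Step 3: Proof of (i).} The map $G$ is non-decreasing and $1$-Lipschitz in $x$. Backward induction based on \eqref{shift} thus yields
\[
V_i^\lambda\le\widehat V_i+2\eps+e^{-\eps/\lambda}\sum_{j=i}^{n-1}\EE_iD_j.
\]
Symmetry also changes the sign of $\widehat V$, and so gives the matching lower bound. As $n\lambda$ is bounded, $ne^{-\eps/\lambda}\to0$. By Step 1, $\limsup_n|V_0^{\lambda_n}-Y_0^\eps|\le2\eps$ for every $\eps>0$. Hence $(V_0^{\lambda_n})$ is a Cauchy sequence, and its limit is within $2\eps$ of $Y_0^\eps$. For $\gamma=0$ we have $Y^\eps=\cV(0)$.

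\step{Step 4: Proof of (ii).} Let $d=R_0-P_0$. Since $V_0^\lambda\in[P_0,R_0]$, we may assume $d>0$. Fix $s\in(0,T)$ and set
\[
k=\lfloor ns/T\rfloor,\qquad\zeta_s=\sup_{u\le s}\big(|P_u-P_0|\vee|R_u-R_0|\big),\qquad g_0=G(P_0,R_0,\cdot).
\]
Starting from $V_k^\lambda\le R_k$, backward induction and Lemma \ref{l:basic}(iv) give $V_i^\lambda\le g_0^{\circ(k-i)}(R_0)+\EE_i\zeta_s$ for $i\le k$.

The map $g_0$ is non-decreasing and fixes $\mu=(P_0+R_0)/2$, so the iterates of $R_0$ decrease and stay in $[\mu,R_0]$. For $0<\eta<d/2$ and $x\in[\mu+\eta,R_0]$,
\[
x-g_0(x)\ge h_\lambda(d/2+\eta)-h_\lambda(d/2-\eta)=\lambda\Big(\ln\frac{d+2\eta}{d-2\eta}+o(1)\Big).
\]
Since $k\lambda\to\infty$, we have $g_0^{\circ k}(R_0)\le\mu+\eta$ for large $n$. Letting $\eta$ and $s$ tend to zero gives $\limsup V_0^{\lambda_n}\le\mu$, and symmetry completes the proof.

\step{Step 5: Proof of (iii).} Here $B(0)=0$ and $V_0^\lambda=a_n$, in the notation of the proof of Theorem \ref{t:game}. As long as $a_k\le d/4$,
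\[
a_{k+1}-a_k\ge h_\lambda(3d/4)-h_\lambda(d/4)=\lambda(\ln3+o(1)).
\]
Hence $B(\gamma)\ge(d/4)\wedge(\gamma T\ln3)>0$.
\end{proof}

\subsection{Proofs of some technical results}\label{a:tech}

\begin{proof}[Proof of Lemma \ref{l:basic}]
The derivative $\Phi_\lambda'(x)$ is the mean of the density on $[0,1]$ proportional to $e^{ux/\lambda}$, and $\lambda\Phi_\lambda''(x)$ is its variance. Monotonicity in $\lambda$ follows from Jensen's inequality. This proves (i).

The substitution $u\mapsto1-u$ gives $\Phi_\lambda(x)=x+\Phi_\lambda(-x)$. Hence, with $z=|x|/\lambda>0$,
\[
h_\lambda(x)=-\Phi_\lambda(-|x|)=\lambda\ln\frac{z}{1-e^{-z}}.
\]
Now (ii) follows from $z\le z/(1-e^{-z})\le1+z$ and from $h_\lambda'(x)=1/z-1/(e^z-1)$ for $x>0$.

The formulae and identities in (iii) and (iv) are direct substitutions. The remaining properties follow from (i). For $G$, note that $G=p+\int_p^r\Phi_\lambda'(x-s)\,ds$, and that its partial derivatives $1-\Phi_\lambda'(x-p)$, $\Phi_\lambda'(x-r)$ and $\Phi_\lambda'(x-p)-\Phi_\lambda'(x-r)$ all lie in $[0,1]$.
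\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rem}]
\emph{Step 1: A pointwise bound.} Put $\eta=K\lambda\ln(1/\lambda)$, and take $\lambda$ so small that $\lambda\le\eta<1/2$. The map $\varrho_\lambda(x,\cdot)$ is $1$-Lipschitz. At the cost of an error $\lambda^2\EE Z$, we may therefore assume $|y_\lambda|\le\eta$. By \eqref{hb},
\[
0\le h_\lambda(x)-\lambda\ln(|x|/\lambda)\le\lambda\ln(1+\lambda/|x|).
\]
Let $|y|\le\eta$. If $|x|\ge2\eta$, then $x+y$ has the sign of $x$, so $\varrho_\lambda(x,y)=\lambda\ln(|x|/\lambda)-h_\lambda(x+y)$ and
\[
|\varrho_\lambda(x,y)|\le\lambda|\ln(1+y/x)|+\lambda^2/|x+y|\le4\lambda\eta/|x|.
\]
If $0<|x|<2\eta$, then $|\varrho_\lambda(x,y)|\le\eta+|\varrho_\lambda(x,0)|\le\eta+\lambda\ln(3\eta/|x|)$. Hence
\begin{equation}\label{three}
\EE|\varrho_\lambda(\xi,y_\lambda)|\le4\lambda\,\EE\Big[\frac{\eta}{|\xi|};|\xi|\ge2\eta\Big]+\eta\,\PP(|\xi|<2\eta)+\lambda\,\EE\ln^+\frac{3\eta}{|\xi|}.
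\end{equation}

\step{Step 2: The case $\alpha=0$.} The first and third terms in \eqref{three} are $o(\lambda)$ by dominated convergence. The second is at most
\[
\frac{\eta}{\ln(1/(2\eta))}\,\EE\big[\ln^-|\xi|;|\xi|<2\eta\big],
\]
which is $o(\lambda)$ because the prefactor is $O(\lambda)$.

\step{Step 3: The case $\alpha>0$.} Integrating the tail bound gives
\[
\EE\big[|\xi|^{-1};|\xi|\ge2\eta\big]=O\big(\eta^{\alpha-1}\ln(1/\eta)\big),\qquad\EE\ln^+(3\eta/|\xi|)=O(\eta^\alpha).
\]
Since $\lambda\ln(1/\eta)\le\eta$, each term in \eqref{three} is $O(\eta^{1+\alpha})$.
\end{proof}

\end{document}
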